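# Measurement to Error Stability of Linear Inclusions: Arbitrarily Slow and Noncomputable Transients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measurement to error stability (MES) is a notion of partial detectability which combines output stability with output to state stability. For a linear differential inclusion, each of these two special cases forces the transient to decay exponentially. This paper asks whether MES does the same, and shows that it does not.

A one-parameter family of linear inclusions, with fourteen states and four modes, realizes as its optimal transient, up to a constant factor, every function $\varphi$ which decreases to zero with $e^t\varphi(t)$ nondecreasing. There is also an MES inclusion with integer matrices whose transient is slower than every computable rate. Finally, the MES property of inclusions with rational matrices is complete for the level $\Sigma^0_4$ of the arithmetical hierarchy, which limits the form of any effective Lyapunov characterization. These systems have unstable hidden states, but a transient of order $1/t$ already occurs with three bounded states.

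## 1 Introduction

The theory of input to state stability treats outputs in two ways. An output to be regulated leads to input to output stability [16], which reduces to *output stability* when there are no inputs. An output which is observed leads to *output to state stability* (OSS) [15]. Ingalls, Sontag and Wang [5] combined the two in *measurement to error stability* (MES). This property bounds an error signal by a decaying function of the initial state, the *transient*, together with a function of the measurement. They worked with differential inclusions and obtained a partial characterization by lower semicontinuous Lyapunov functions. A smooth characterization was posed as a problem in [4].

A natural test of such a notion is its meaning for *linear* inclusions, that is, for switched linear systems under arbitrary switching. Here uniform decay is usually exponential. For asymptotic stability and OSS, one waits until the bound on the state has been halved and then restarts the estimate. For output stability one does the same on an observable quotient; see [10] for a recent treatment in discrete time. An MES estimate cannot be restarted in this way, since it begins with the state and ends with the error. This raises the question of which transients an MES linear inclusion can have.

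We will show that every rate of decay whose logarithmic slope is bounded occurs, in a fixed dimension and with a fixed number of modes. With integer matrices, the decay can be slower than every computable rate. In both cases the slow decay is seen along trajectories whose measurement is identically zero, so no choice of gain removes it. We will also determine the exact degree of unsolvability of MES for rational matrices: it is $\Sigma^0_4$-complete.

The closest earlier work on rates concerns the *growth* of marginally unstable matrix products. Such growth can be irregular [8], can be of order $t^{1/3}$ [17], and can follow any prescribed power (see the account in [2]). It is always bounded by a polynomial whose degree depends only on the dimension. No comparable a priori bound holds for MES. Regarding decidability, boundedness of all trajectories is undecidable in discrete time [1] and in continuous time [13]. That property lies in $\Sigma^0_2$, and asymptotic stability lies in $\Sigma^0_1$, so MES is strictly harder than both.

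Several known devices will be used. Outputs of bilinear systems form an algebra (see [3]). An infinite sequence can be stored in one real coefficient, as in [14]. Integrality can be enforced by sines [11], as was done for matrix exponentials in [9]. Noncomputable bounds arise from the single-fold representations of Matiyasevich [7]. Modes which move data between blocks of the state appear in [13]. The new ingredient is Proposition 5.2, which turns bilinear outputs into the transient of an MES system, with an estimate valid for every initial state and every switching signal.

## 2 Basic Definitions and Notations

We consider the linear differential inclusion

$$\dot x(t)\in \operatorname{co}\{A_1x(t),\dots,A_Nx(t)\},\qquad y(t)=Hx(t),\qquad w(t)=Gx(t), \tag{1}$$

with state $x\in\mathbb R^n$, error $y$ and measurement $w$. The matrices $A_i$ are the *modes*. Trajectories are the solutions of $\dot x=\sum_i u_i(t)A_ix$ with measurable weights $u_i\ge0$ of sum one. The system is *rational*, or *integer*, if all entries of $A_i$, $H$, $G$ are.

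By the relaxation theorem, every trajectory is a limit, uniformly on bounded intervals, of trajectories which use one mode at a time and switch finitely often. The estimates below are therefore unaffected if the convex hull is omitted.

We write $|\cdot|$ for the Euclidean norm, $\|w\|_{[0,t]}=\max_{0\le s\le t}|w(s)|$, and $r_+=\max\{r,0\}$. The supremum of the empty set is $0$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [5].

**Definition 2.1** ([5]) The system (1) is *measurement to error stable* (MES) if, for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, all trajectories satisfy

$$|y(t)|\le\max\{\beta(|x(0)|,t),\ \gamma(\|w\|_{[0,t]})\}\qquad\forall t\ge0 .$$

Output stability is the case $G=0$, and OSS is the case $H=I$. Scaling makes the estimate linear in everything but time.

**Lemma 2.2** The system (1) is MES if and only if there are $K\ge0$ and a bounded function $b\ge 0$, with $b(t)\to0$ as $t\to\infty$, such that all trajectories satisfy

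$$|y(t)|\le b(t)|x(0)|+K\|w\|_{[0,t]}\qquad\forall t\ge0. \tag{2}$$

*Proof.* If (2) holds, enlarge $b$ to a continuous function strictly decreasing to zero, and take $\beta(s,t)=2b(t)s$ and $\gamma(s)=2(K+1)s$.

Conversely, choose $r>0$ with $\gamma(r)<1$, and put $K=1/r$ and $b(t)=\sup\{1/s:\beta(s,t)\ge1\}$. This function is bounded and tends to zero. If $y(t)\ne0$, scale the trajectory so that $|y(t)|=1$. Then either $\beta(|x(0)|,t)\ge1$ or $\|w\|_{[0,t]}>r$, and (2) holds in both cases. ∎

We say that (1) is *exponentially MES* if (2) holds with $b(t)=Ce^{-\lambda t}$ for some $C,\lambda>0$ and some $K$. Lower bounds will be expressed through a quantity which involves no gain.

**Definition 2.3** A trajectory is *silent* on $[0,T]$ if $w(s)=0$ and $y(s)\neq0$ for all $s\in[0,T]$. The *silent transient* of (1) is

$$b_0(t):=\sup\{|y(T)| : T\ge t,\ |x(0)|\le1,\ x(\cdot)\text{ silent on }[0,T]\}.$$

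Every $\beta$ which is valid in Definition 2.1, for any $\gamma$, satisfies $\beta(1,t)\ge b_0(t)$.

### 2.1 Computability

A real function is *computable* if an algorithm approximates its values to any accuracy from approximations of its argument.

A subset of $\mathbb N^d$ is $\Sigma^0_k$ if it is defined from a decidable relation by $k$ alternating quantifiers over $\mathbb N$, the first being existential. Complements of such sets are $\Pi^0_k$. These classes are closed under bounded quantification, and the $\Sigma^0_1$ sets are the computably enumerable ones. A $\Sigma^0_k$ set is *complete* if every $\Sigma^0_k$ set is its preimage under a computable map. Complete sets exist at each level and belong to no lower level [12]. Rational systems are identified with their codes in $\mathbb N$.

We will need the following theorem of Matiyasevich ([7]; see also [6]).

**Proposition 2.4** For each computably enumerable $S\subseteq\mathbb N^4$ there are $M\ge4$ and a polynomial $D$ with integer coefficients such that the equation

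$$D(\nu,x_1,\dots,x_M,2^{x_1},\dots,2^{x_M})=0 \tag{3}$$

has exactly one solution $(x_4,\dots,x_M)\in\mathbb N^{M-3}$ if $(\nu,x_1,x_2,x_3)\in S$, and has none for the other points of $\mathbb N^4$. □

## 3 Transients of Linear Inclusions

We first collect the cases covered by standard arguments.

**Proposition 3.1** An MES system (1) is exponentially MES in each of the following cases:

1. $\ker H\cap\ker G=\{0\}$;
2. $G=0$;
3. $N=1$;
4. $n\le2$.

*Proof.* 1. Here (2) gives $|x(t)|\le cb(t)|x(0)|+c\|w\|_{[0,t]}$ for some $c$. Choose $T>0$ with $cb(T)\le1/2$ and iterate over intervals of length $T$.

2. Let $\mathcal N$ be the intersection of the spaces $\ker H\Phi$, where $\Phi$ ranges over products of matrices $e^{sA_i}$ with $s\ge0$. This subspace is invariant and lies in $\ker H$. It is already the intersection of finitely many such kernels, given by products $\Phi_l$ of durations $t_l$. Thus $\sum_l|H\Phi_lx|$ is a norm on $\mathbb R^n/\mathcal N$. Since $|H\Phi_lx(t)|\le b(t+t_l)|x(0)|$, the preceding iteration applies on the quotient.

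3. Let $U$ be the part of the unobservable subspace of $(G,A_1)$ belonging to eigenvalues with nonnegative real part. For $x\in U$ the function $He^{tA_1}x$ tends to zero, and hence vanishes identically. So $y$ factors through $\mathbb R^n/U$. The quotient is detectable, and output injection gives the estimate.

4. If $\ker G\subseteq\ker H$, then $|y|\le K|w|$ for some $K$. Otherwise case 1 or case 2 applies. ∎

The conclusion fails with three states and two modes, even when all trajectories are bounded.

**Example 3.2** Let $x=(v,y,w)\in\mathbb R^3$ and

$$\dot v=0,\qquad \dot y=-uy,\qquad \dot w=-w+uv-y,\qquad u(t)\in[0,1].$$

Here $|y|$ is nonincreasing, and $|x(t)|$ is bounded by a constant multiple of $|x(0)|$. We claim that

$$|y(t)|\le\max\Big\{\frac{6|x(0)|}{1+t},\ 2\|w\|_{[0,t]}\Big\}.$$

Suppose that $|y(t)|>2\|w\|_{[0,t]}$. For $j\ge0$, let $\lambda_j$ be the length of the interval of those $s\in[0,t]$ with $j\le\int_s^tu<j+1$. On this interval $y$ has constant sign, $|y|\ge e^j|y(t)|$, and the integral of $u$ is at most one. Integrating $y=uv-w-\dot w$ over it gives

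$$\lambda_je^j|y(t)|\le|v|+(\lambda_j+2)\|w\|_{[0,t]} .$$

Hence $\lambda_j|y(t)|\le2e^{-j}(|v|+|y(0)|)$. Summing over $j$ gives $t|y(t)|\le5|x(0)|$, and the claim follows.

On the other hand, $u(t)=1/(1+t)$ produces the silent trajectory

$$x(t)=\Big(1,\ \frac1{1+t},\ 0\Big). \tag{4}$$

The system is therefore MES, with optimal transient of order exactly $1/t$. □

**Definition 3.3** A *rate* is a nonincreasing function $\varphi:\mathbb R_{\ge0}\to\mathbb R_{>0}$ such that $\varphi(0)=1$, $\varphi(t)\to0$, and $e^t\varphi(t)$ is nondecreasing.

The last condition bounds the slope of $-\ln\varphi$ by one; any other bound reduces to this by a change of time unit. Examples are $\exp(1-\sqrt{1+t})$, $(1+t)^{-1/2}$ and $1/\ln(e+t)$. Rates can be arbitrarily slow: a positive nonincreasing $\psi$ with $\psi(0)=1$ and $\psi(t)\to0$ lies below the rate $\sup_{0\le s\le t}\psi(s)e^{s-t}$.

The main results can now be stated.

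**Theorem 1** *There are a constant $C$ and a family of systems (1), indexed by $\theta\in[0,1]$, with $n=14$, $N=4$ and scalar outputs, such that the following holds. For every rate $\varphi$ there is a $\theta$ for which all trajectories satisfy*

$$|y(t)|\le C\varphi(t)|x(0)|+2|w(t)|\qquad\forall t\ge0,$$

*while*

$$b_0(t)\ge\varphi(t)/C\qquad\forall t\ge0 .$$

*All matrix entries are fixed integers, except for two entries of one mode, which are fixed integer multiples of $\theta$ and $\theta^2$.*

**Theorem 2** *There is an integer system (1) with scalar outputs which is MES and satisfies*

$$\lim_{t\to\infty}b_0(t)/\varphi(t)=\infty$$

*for every computable, positive, nonincreasing function $\varphi$ which tends to zero. In particular, no computable $\beta$ is valid for this system in Definition 2.1.*

**Theorem 3** *The set of rational systems (1) which are MES is $\Sigma^0_4$-complete. This remains true for integer systems with scalar error, two-dimensional measurement, and suitable fixed values of $n$ and $N$.*

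The proofs occupy Sections 5 to 7.

**Remark 3.4** Theorem 2 requires unbounded hidden states. Suppose that a rational system satisfies (2) and $|x(t)|\le M(|x(0)|+\|w\|_{[0,t]})$, where $K$ and $M$ may be taken to be integers. The number

$$g(T)=\sup\{|y(T)|-K\|w\|_{[0,T]}:|x(0)|\le1\}$$

is computable from $T\in\mathbb N$. Indeed, replacing the weights by their averages over a grid changes the trajectories by at most a computable multiple of the mesh, and leaves a maximization over a compact set of finite dimension. A search thus produces $T_l$ with $g(T_l)<2^{-l}$. Applying this bound on $[t-T_l,t]$ gives

$$|y(t)|\le2^{-l}M|x(0)|+(K+M)\|w\|_{[0,t]}\qquad\forall t\ge T_l,$$

which is a computable transient. □

## 4 Lyapunov Functions

By [5, Corollary 5.3], every MES system has a *lower semicontinuous exponential decay SIT-Lyapunov function* $V:\mathbb R^n\to\mathbb R_{\ge0}$. (SIT stands for stability in three measures.) We need only the following properties of such a function. There are $\rho\in\mathcal K$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that

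$$\alpha_1(|Hx|)\le V(x)\le\alpha_2(|x|)$$

on the set where $|Hx|>\rho(|Gx|)$, and $V(x(t))\le e^{-t}V(x(0))$ along trajectories which stay in that set. Silent trajectories stay in it for every $\rho$.

**Corollary 4.1** *For the system of Example 3.2, no such $V$ is positively homogeneous, semialgebraic, or real analytic on $\mathbb R^3$. For the system of Theorem 2, no such $V$ admits a computable $\alpha_1$.*

*Proof.* The trajectory (4) gives

$$0<V(1,r,0)\le e^{1-1/r}V(1,1,0)\qquad\forall r\in(0,1].$$

If $V$ were semialgebraic or analytic, $V(1,r,0)$ would be bounded below by a power of $r$ for small $r>0$. If $V$ were homogeneous of degree $d$, we would have $V(1,r,0)=r^dV(1/r,1,0)\ge r^d\alpha_1(1)$. Each contradicts the upper bound.

For the second statement, choose an integer $M\ge\alpha_2(1)$. Then $b_0(t)\le\alpha_1^{-1}(Me^{-t})$, and the right side is computable if $\alpha_1$ is. ∎

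Theorem 3 gives an obstruction which does not depend on the form of the Lyapunov inequalities.

**Corollary 4.2** *There is no $\Sigma^0_3$ relation $\mathcal C$ such that a rational system $\mathcal S$ is MES if and only if $\mathcal C(\mathcal S,c)$ holds for some $c\in\mathbb N$.*

*Proof.* Otherwise the MES systems would form a $\Sigma^0_3$ set. ∎

The certificate $c$ may encode programs for finitely many Lyapunov functions, their gradients, and comparison functions. It is a $\Pi^0_2$ statement that these programs define continuous functions of the required classes which satisfy given pointwise inequalities. So no criterion of this kind is both necessary and sufficient for MES when its data are required to be computable.

## 5 Systems with a Prescribed Transient

**Definition 5.1** A *path* of length $\ell\ge0$ is a map $\tau:[0,\ell]\to\mathbb R^k_{\ge0}$ with nondecreasing components and $\sum_i\tau_i(s)=s$. We write $|\tau|=\ell$. Given square matrices $B_1,\dots,B_k$ and a vector $z_*$, let $Z(\tau)$ be the value at $s=\ell$ of the solution of

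$$Z'(s)=\sum_i\tau_i'(s)B_iZ(s),\qquad Z(0)=z_* .$$

A function of the form $\tau\mapsto cZ(\tau)$, with $c$ a row vector, is a *bilinear functional*.

Direct sums and tensor products show that bilinear functionals are closed under sums and products, and that finitely many of them can be given the same $B_i$ and $z_*$. These operations preserve integer entries. The functionals $1$, $\tau_i(\ell)$, $e^{\pm\tau_i(\ell)}$ and $\sin\tau_i(\ell)$ are bilinear with integer data.

Let $P=c_PZ$, $Q=c_QZ$ and $R=c_RZ$ be bilinear functionals which satisfy, on all paths,

$$0\le Q\le1\le P,\qquad R\ge0 .$$

Fix an integer $L\ge2+\max_i\|B_i\|$. We define a system with $k+2$ modes. Their weights are denoted $p,u_1,\dots,u_k,q$, and we put $u=\sum_iu_i$, so that $p+u+q=1$. The state is $x=(\xi,\eta,z,y,w_1,w_2)$, and

$$\begin{aligned}
\dot\xi&=(p-Lu-q)\,\xi,\\
\dot\eta&=(-p+(L-1)u-q)\,\eta,\\
\dot z&=-(p+(L-1)u+q)\,z+\textstyle\sum_iu_iB_iz+p\,\xi z_*,\\
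\dot y&=-(p+Lu+q)\,y+q\,c_Qz,\\
\dot w_1&=-(p+Lu+q)\,w_1+q\,(c_Pz-\eta),\\
\dot w_2&=-(p+Lu+q)\,w_2+q\,c_Rz .
\end{aligned} \tag{5}$$

The error is $y$ and the measurement is $w=(w_1,w_2)$. When $R=0$ we omit $w_2$.

The mode $p$ loads the register $z$, the modes $u_i$ drive it along a path, and the mode $q$ reads it. A large value of $P$ reveals the error through $w_1$, unless $\eta$ cancels it. The coefficients are chosen so that $\eta$ cannot be amplified without attenuating the signal which it has to cancel.

For $K\ge0$ put

$$\Psi_K(t):=\sup\Big\{\frac{Q(\tau)}{\sqrt{P(\tau)}}\exp\Big(-\frac{(t-L|\tau|)_+}{3L}\Big)\ :\ Q(\tau)>KR(\tau)\Big\}.$$

**Proposition 5.2** The system (5) has the following properties, with $c_0=1/(2e^2)$.

(a) For each $K\ge0$ there is a constant $C_K$, depending only on $K,c_P,c_Q,c_R$, such that all trajectories satisfy

$$|y(t)|\le\big(3\Psi_K(t)+C_Ke^{-t/2}\big)|x(0)|+(K+2)|w(t)|\qquad\forall t\ge0 .$$

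(b) For each path $\tau$, with $T=L|\tau|+2$, there is a trajectory with $|x(0)|\le1$ such that $y>0$ and $w_1=0$ on $[0,T]$, and

$$y(T)\ge c_0\frac{Q(\tau)}{P(\tau)},\qquad\|w_2\|_{[0,T]}\le c_0\frac{R(\tau)}{P(\tau)} .$$

*Proof.* (a) Fix $t$ and a trajectory. By scaling we may assume $|x(0)|\le1$. Let $\bar p,\bar u,\bar q$ be the integrals of $p,u,q$ from time zero, and set

$$a=\bar p(t)-(L-1)\bar u(t),\qquad\kappa=e^{-\bar q(t)/2}.$$

Then $t=a+L\bar u(t)+\bar q(t)$.

For $0\le s\le s'\le t$, consider the curve $r\mapsto(\int_s^ru_i)_{i\le k}$ on $[s,s']$. Parametrized by the sum of its coordinates, it is a path $\tau=\tau^{s,s'}$ of length $\bar u(s')-\bar u(s)$. On the triangle of such pairs $(s,s')$ define

$$\omega=e^{-(\bar u(t)-|\tau|)},\qquad d\mu=p(s)\,e^{-2(\bar p(t)-\bar p(s))}\,q(s')\,e^{-\bar q(t)}\,ds\,ds' .$$

The mass of $\mu$ is at most $\bar q(t)e^{-\bar q(t)}\le\kappa$. For a functional $X$ write

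$$\langle X\rangle=e^a\int X(\tau)\,\omega\,d\mu .$$

Variation of constants, applied to $z$ and then to the outputs, gives

$$\begin{aligned}
y(t)&=\xi(0)\langle Q\rangle+g_0,\\
w_1(t)&=\xi(0)\langle P\rangle-\eta(0)\Gamma+g_1,\\
w_2(t)&=\xi(0)\langle R\rangle+g_2,
\end{aligned} \tag{6}$$

where

$$0\le\Gamma=e^{-\bar p(t)-\bar q(t)}\int_0^tq(s')\,e^{(L-1)\bar u(s')-L(\bar u(t)-\bar u(s'))}ds'\le\kappa e^{-a}.$$

The terms $g_i$ are the outputs obtained when $\xi(0)$ and $\eta(0)$ are replaced by zero. In that case $|z(s)|\le e^{-s}$ by the choice of $L$, and the outputs are damped at rate at least one. Hence $|g_i|\le Ce^{-t/2}$, with $C$ depending only on $c_P,c_Q,c_R$.

Put $W=|w(t)|+Ce^{-t/2}$. From (6),

$$|\xi(0)|\langle R\rangle\le W,\qquad|\xi(0)|\langle P\rangle\le W+\kappa e^{-a}. \tag{7}$$

If $\kappa e^{-a}\le W$, then $Q\le P$ gives $|\xi(0)|\langle Q\rangle\le2W$, and (a) follows. We may therefore assume

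$$|\xi(0)|\langle P\rangle\le2\kappa e^{-a}. \tag{8}$$

Consider a pair $(s,s')$ whose path satisfies $Q>KR$. Let

$$\delta=\max\{a,\ (\bar u(t)-|\tau|)/2\}\ge0 .$$

Then $t-L|\tau|\le(2L+1)\delta+\bar q(t)\le3L(\delta+\bar q(t)/2)$, so the definition of $\Psi_K$ gives

$$\kappa Q\le\Psi_K(t)\,e^{\delta}\sqrt P .$$

Since $P\ge1$, the inequality of arithmetic and geometric means gives

$$\omega e^\delta\sqrt P=\max\{e^a\omega\sqrt P,\ \sqrt{\omega P}\}\le e^a\omega P+e^{-a}.$$

It follows that for all pairs $(s,s')$, whether or not $Q>KR$,

$$\omega Q\le K\omega R+\kappa^{-1}\Psi_K(t)\,(e^a\omega P+e^{-a}).$$

Multiply by $e^a|\xi(0)|$ and integrate with respect to $\mu$. By (7) and (8),

$$|\xi(0)|\langle Q\rangle\le KW+\kappa^{-1}\Psi_K(t)\big(e^a|\xi(0)|\langle P\rangle+\kappa\big)\le KW+3\Psi_K(t).$$

Together with (6), this proves (a).

(b) Let $t_0=(L-1)|\tau|+1$ and $\sigma=e^{1-t_0}\sinh t_0$, so that $\sigma\ge\sinh1>1$. Start from

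$$\xi(0)=\frac1{2e\sigma P(\tau)},\qquad\eta(0)=y(0)=\frac12,\qquad z(0)=0,\qquad w(0)=0 .$$

Use $p=1$ for time $t_0$, then $u_i=\tau_i'$ for time $|\tau|$, and finally $q=1$ for time one. The total time is $T$.

During the first two stages $w=0$ and $y>0$. At the end of the second,

$$z=\frac{Z(\tau)}{2eP(\tau)},\qquad\eta=\frac1{2e},$$

so that $c_Pz=\eta$. During the last stage $z$ and $\eta$ both decay at rate one, and so $w_1$ remains zero. After time $r\in[0,1]$ in that stage,

$$y>re^{-r}\frac{Q(\tau)}{2eP(\tau)},\qquad w_2=re^{-r}\frac{R(\tau)}{2eP(\tau)} .$$

The bounds follow. ∎

**Corollary 5.3** *The system (5) is MES if and only if there is a $K\ge0$ such that, for each $\varepsilon>0$, the paths satisfying*

$$Q>KR,\qquad Q\ge\varepsilon\sqrt P \tag{9}$$

*have bounded length.*

*Proof.* Since $Q/\sqrt P\le1$, the condition implies that $\Psi_K$ is bounded and tends to zero. MES follows from (a) and Lemma 2.2.

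Conversely, suppose that (2) holds with gain $K'$, and put $K=2K'$. A path satisfying (9) has $\sqrt P\le1/\varepsilon$, and hence $Q/P\ge\varepsilon^2$. By (b),

$$b(L|\tau|+2)\ge c_0(Q-K'R)/P\ge c_0\varepsilon^2/2 .$$

Since $b(t)\to0$, this bounds $|\tau|$. ∎

## 6 Proof of Theorem 1

The parameter $\theta$ will encode a staircase in the plane, and $P$ will be large on paths which depart from it. Take $k=2$ and $R=0$. Along a path $\tau$ define

$$J(s)=e^s\Big(\int_0^se^{-r}\tau_2'(r)\,dr-\theta\Big),\qquad E(s)=\int_0^s\big(\tau_1'\sin^2\tau_2+\tau_2'\sin^2\tau_1\big)\,dr .$$

For a path of length $\ell$, put

$$Q=e^{-\tau_2(\ell)},\qquad P=1+J(\ell)^2+e^{4\ell}E(\ell).$$

Consider the ten functions

$$e^{-\tau_2},\quad1,\quad J,\quad J^2,\quad e^{4s},\quad e^{4s}E,\quad e^{4s}\sin^2\tau_i,\quad e^{4s}\sin2\tau_i\qquad(i=1,2).$$

We have $\tau_1'+\tau_2'=1$, $J'=J+\tau_2'$ and $(\sin2\tau_i)'=(2-4\sin^2\tau_i)\tau_i'$. These functions therefore form a vector $Z$ as in Definition 5.1, with integer $B_1,B_2,c_P,c_Q$ which do not depend on $\theta$. The entries of $z_*$ are $0$ or $1$, apart from $J(0)=-\theta$ and $J(0)^2=\theta^2$. The system (5), without $w_2$, has fourteen states and four modes.

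Let $\varphi$ be a rate. The function $g(s)=-\ln\varphi(s/3)$ is nondecreasing and $\frac13$-Lipschitz, with $g(0)=0$. Define $h(j\pi)=\pi\lfloor g(j\pi)/\pi\rfloor$ for $j\in\mathbb N$, and interpolate linearly. Then $h$ has a slope $d_j\in\{0,1\}$ on $[j\pi,(j+1)\pi]$, and

$$|h(s)-g(s)|\le2\pi\qquad\forall s\ge0. \tag{10}$$

We choose

$$\theta=\int_0^\infty e^{-s}h'(s)\,ds\in[0,1].$$

**Lemma 6.1** With this $\theta$, every path of length $\ell$ satisfies $Q/\sqrt P\le e^{5-h(\ell)}$.

*Proof.* Let $m=\ell-\frac12\ln P$, so that $m\le\ell$. We must show that $h(\ell)\le\tau_2(\ell)+\ell-m+5$. This is clear if $m\le0$, so assume $m>0$. The definition of $P$ gives

$$\Big|\int_0^\ell e^{-s}\tau_2'(s)\,ds-\theta\Big|\le e^{-m},\qquad E(\ell)\le e^{-4m}. \tag{11}$$

The derivative of $\sin^2\tau_1\sin^2\tau_2$ is at most $E'$, so this product never exceeds $e^{-4m}$. At a time $j\pi\le\ell$ its two factors are equal, because $\tau_1+\tau_2=j\pi$. Hence $|\sin\tau_2(j\pi)|\le e^{-m}$, and $\tau_2(j\pi)$ is within $\frac\pi2e^{-m}$ of $\pi\mathbb Z$.

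Let $j_1$ be the largest integer with $j_1\pi<m$. For $j<j_1$, the increment of $\tau_2$ over $[j\pi,(j+1)\pi]$ lies in $[0,\pi]$, and so is within $\pi e^{-m}$ of $\pi d_j'$ for some $d_j'\in\{0,1\}$. As $\tau_2'-d_j'$ has constant sign,

$$\int_{j\pi}^{(j+1)\pi}|\tau_2'(s)-d_j'|\,ds\le\pi e^{-m}. \tag{12}$$

We claim that $d_j'=d_j$ for all $j<j_1$. If not, let $j$ be the first index at which they differ. Extend $\tau_2'$ by zero beyond $\ell$, and consider $\int_0^\infty e^{-s}(\tau_2'-h')\,ds$. The difference $d_j'-d_j$ contributes $(1-e^{-\pi})e^{-j\pi}$ in absolute value. The times after $(j+1)\pi$ contribute at most $e^{-(j+1)\pi}$. The errors (12) contribute at most $\pi e^{-m}/(1-e^{-\pi})\le4e^{-m}$. By (11),

$$(1-2e^{-\pi})e^{-j\pi}\le5e^{-m}<5e^{-(j+1)\pi}.$$

This says that $e^\pi<7$, which is false. The claim is proved.

Finally, (12) and the fact that $h$ is $1$-Lipschitz give

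$$\tau_2(\ell)\ge\tau_2(j_1\pi)\ge h(j_1\pi)-me^{-m}\ge h(\ell)-(\ell-m)-\pi-1 .$$

∎

We can now complete the proof of Theorem 1.

*Proof.* By Lemma 6.1 and (10),

$$\Psi_0(t)\le e^{5+2\pi}\sup_{\ell\ge0}\ \varphi(\ell/3)\,e^{-(t/(3L)-\ell/3)_+}\le e^{5+2\pi}\varphi\Big(\frac t{3L}\Big).$$

The last step uses monotonicity of $\varphi$ when $\ell\ge t/L$, and monotonicity of $e^s\varphi(s)$ otherwise. Also $e^{-t/2}\le\varphi(t/(3L))$. Proposition 5.2(a), with $K=0$, therefore gives

$$|y(t)|\le C\varphi\Big(\frac t{3L}\Big)|x(0)|+2|w(t)|,$$

with $C$ independent of $\varphi$.

For the lower bound, take the staircase $\tau(s)=(s-h(s),h(s))$ on $[0,\ell]$, where $\ell=t/L$. While one coordinate moves, the other is a multiple of $\pi$, so $E=0$. The choice of $\theta$ gives $|J|\le1$. Thus $P\le2$ and $Q=e^{-h(\ell)}$. Proposition 5.2(b) provides a trajectory which is silent on $[0,t+2]$, and with (10) it shows that

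$$b_0(t)\ge\tfrac12c_0e^{-2\pi}\varphi\Big(\frac t{3L}\Big).$$

Multiplying all four modes by the integer $3L$ replaces $t/(3L)$ by $t$ in both estimates. ∎

## 7 Proofs of Theorems 2 and 3

### 7.1 Encoding an Enumerable Set

For $S\subseteq\mathbb N^4$ write $S_{\nu,i,j}=\{m:(\nu,i,j,m)\in S\}$.

**Lemma 7.1** Let $S$ be computably enumerable. There are integer systems $\mathcal S_\nu$ and $\mathcal S^0_\nu$, computable from $\nu\in\mathbb N$, with scalar error and with $n$ and $N$ independent of $\nu$, such that the following hold.

1. The system $\mathcal S_\nu$ has a two-dimensional measurement. It is MES if and only if there is an $i_0$ such that $S_{\nu,i,j}$ is finite for all $i\ge i_0$ and all $j$.

2. The system $\mathcal S^0_\nu$ has a scalar measurement. It is MES if $S_{\nu,i,j}$ is finite for all $i$ and $j$. Its silent transient satisfies $b_0(m)\ge c_0e^{-i-j}$ whenever $m\in S_{\nu,i,j}$.

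*Proof.* Take $D$ and $M$ from Proposition 2.4, and let $d$ be the degree of $D$. Put $k=3M+3$. Denote the coordinates of the endpoint of a path of length $\ell$ by

$$X_l,\ U_l,\ Y_l\quad(1\le l\le M),\qquad\hat\pi,\ \hat\lambda,\ \hat s .$$

They are nonnegative and have sum $\ell$. Let $F$ be the sum of the squares of

$$\begin{gathered}
D(\nu,X_1,\dots,X_M,e^{Y_1},\dots,e^{Y_M}),\\
\sin\hat\pi,\qquad(\hat\pi-3)(4-\hat\pi)-\hat s,\qquad e^{\hat\lambda}-2,\\
\sin U_l,\qquad U_l-\hat\pi X_l,\qquad Y_l-\hat\lambda X_l\qquad(1\le l\le M).
\end{gathered} \tag{13}$$

Define

$$P=1+e^{2(d+2)\ell}F,\qquad Q=e^{-X_1-X_2},\qquad R=e^{-X_1}Q .$$

These are bilinear functionals with integer data. Since $P$ is a polynomial in $\nu$, only the row $c_P$ need depend on $\nu$. Let $\mathcal S_\nu$ be the system (5), and let $\mathcal S^0_\nu$ be the same system with $R$ replaced by zero.

*Solutions give paths.* Let $m\in S_{\nu,i,j}$, and let $x=(i,j,m,x_4,\dots,x_M)$ solve (3). Move one coordinate at a time to the endpoint

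$$X=x,\quad U=\pi x,\quad Y=x\ln2,\quad\hat\pi=\pi,\quad\hat\lambda=\ln2,\quad\hat s=(\pi-3)(4-\pi).$$

This path satisfies

$$|\tau|\ge m,\qquad P=1,\qquad Q=e^{-i-j},\qquad R=e^{-i}Q. \tag{14}$$

*Long paths give solutions.* Fix $\nu$ and $\varepsilon>0$, and consider a path with $Q\ge\varepsilon\sqrt P$. Then $X_1+X_2\le\ln(1/\varepsilon)$, and each quantity in (13) is at most $\delta:=\varepsilon^{-1}e^{-(d+2)\ell}$ in absolute value. Suppose that $\ell$ is so large that $(\ell+1)\delta\le1/10$.

Since $\hat s\ge0$, we have $\hat\pi\in[2.9,4.1]$, and hence $|\hat\pi-\pi|\le2\delta$. Also $|\hat\lambda-\ln2|\le\delta$, and each $U_l$ is within $2\delta$ of $\pi x_l$ for some $x_l\in\mathbb N$. Using $X_l\le\ell$, we obtain

$$|X_l-x_l|\le(\ell+1)\delta,\qquad|Y_l-x_l\ln2|\le2(\ell+1)\delta .$$

On the box $[0,\ell+1]^{2M}$, the first expression in (13) has a Lipschitz constant $O(e^{d\ell})$ as a function of $(X,Y)$. Therefore

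$$|D(\nu,x_1,\dots,x_M,2^{x_1},\dots,2^{x_M})|\le\delta+O\big((\ell+1)e^{d\ell}\delta\big).$$

The right side is less than one once $\ell$ exceeds some $\ell_0(\nu,\varepsilon)$. The left side is an integer, so $x$ then solves (3). Adding the coordinates of the endpoint also gives $\ell\le C(1+\sum_lx_l)$, with $C$ depending only on $M$.

*Conclusion.* Suppose that $S_{\nu,i,j}$ is finite for all $i\ge i_0$ and all $j$, and put $K=e^{i_0+1}$. A path which satisfies (9) and is longer than $\ell_0$ yields a solution of (3) with

$$x_1\ge i_0,\qquad x_1+x_2\le\ln(1/\varepsilon)+1 .$$

There are finitely many possibilities for $(x_1,x_2,x_3)$, and each determines the remaining coordinates. The length is thus bounded, and $\mathcal S_\nu$ is MES by Corollary 5.3. The same argument, without the restriction $x_1\ge i_0$, proves the MES assertion for $\mathcal S^0_\nu$.

If there is no such $i_0$, then for every $K$ there are $i,j$ with $e^i>K$ and $S_{\nu,i,j}$ infinite. The paths (14) satisfy (9) with $\varepsilon=e^{-i-j}$ and have unbounded length, so $\mathcal S_\nu$ is not MES.

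The bound on $b_0$ follows from (14) and Proposition 5.2(b). ∎

### 7.2 Noncomputable Transients

*Proof.* (Theorem 2) Let $S$ consist of the points $(0,0,j,m)$ such that some Turing machine of index at most $j$ halts on input $j$ after exactly $m$ steps. All the sets $S_{0,i,j}$ are finite, so $\mathcal S^0_0$ is MES.

Let $\varphi$ be as in the theorem. There is a machine, of index $j_0$ say, which on input $j$ searches for an integer $t$ with $\varphi(t)<e^{-2j}$ and then runs for at least $t$ further steps before halting. Its running times $m_j$ satisfy

$$\varphi(m_j)<e^{-2j},\qquad b_0(m_j)\ge c_0e^{-j}\qquad\forall j\ge j_0 .$$

In particular $m_j\to\infty$. For $t>m_{j_0}$, let $j>j_0$ be the least index with $m_j\ge t$. Then $m_{j-1}<t$, so

$$\frac{b_0(t)}{\varphi(t)}\ge\frac{b_0(m_j)}{\varphi(m_{j-1})}\ge c_0e^{j-2}.$$

Since $j\to\infty$ as $t\to\infty$, the result follows. ∎

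### 7.3 Completeness

*Proof.* (Theorem 3) By Lemma 2.2, and since trajectories grow at most exponentially, MES is equivalent to

$$\exists K\ \ \forall l\ \ \exists T:\qquad|y(t)|\le2^{-l}+K\|w\|_{[0,t]}\quad\text{whenever }t\ge T,\ |x(0)|\le1,$$

with $K,l,T\in\mathbb N$. By density, the inequality need only be tested at rational times, for rational initial states and finite switching sequences with rational durations. For these data both sides are computable real numbers, so a violation can be detected in finite time. The inner statement is thus $\Pi^0_1$, and MES is $\Sigma^0_4$.

Now let $\mathcal A\subseteq\mathbb N$ be $\Sigma^0_4$-complete, and write $\mathcal A=\{\nu:\exists i\ \Theta(\nu,i)\}$ with $\Theta$ in $\Pi^0_3$. Replacing $\Theta(\nu,i)$ by $\exists i'\le i\ \Theta(\nu,i')$, we may assume that $\Theta(\nu,i)$ implies $\Theta(\nu,i+1)$. There is a decidable relation $\Delta$ such that

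$$\Theta(\nu,i)\iff\forall j\ \exists m\ \forall l\ \ \Delta(\nu,i,j,m,l).$$

The set

$$S=\{(\nu,i,j,m):\ \forall m'\le m\ \exists l\ \ \neg\Delta(\nu,i,j,m',l)\}$$

is computably enumerable, and $\Theta(\nu,i)$ holds exactly when $S_{\nu,i,j}$ is finite for all $j$. By monotonicity and Lemma 7.1, $\nu\in\mathcal A$ if and only if $\mathcal S_\nu$ is MES. The systems $\mathcal S_\nu$ have the form required by the theorem. ∎

## 8 Discussion

For linear inclusions, output stability and OSS are each described by finitely many constants. Their common generalization is not: its transient is an essentially arbitrary function of time. Moreover, the four alternating quantifiers in its definition (a gain, a tolerance, a settling time, and a trajectory) cannot be replaced by fewer. These results leave room for a smooth Lyapunov characterization as sought in [4]. They show that a characterization by pointwise inequalities must allow noncomputable data, even for integer matrices.

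Several questions remain. The systems of Theorems 1 to 3 have unstable hidden states. By Remark 3.4 this is unavoidable in Theorem 2, and by Example 3.2 bounded states do not restore exponential decay. Which transients occur with bounded states is not determined here. Nor have we determined whether two modes suffice in Theorem 1, or whether a scalar measurement suffices in Theorem 3.

## References

[1] V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, *Systems & Control Letters* 41 (2000), 135–140.

[2] M. J. Colbrook and G. Stepaniants, Numerical linear algebra, explained: twenty problem resolutions, arXiv:2611.40370.

[3] M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, *Bull. Soc. Math. France* 109 (1981), 3–40.

[4] B. P. Ingalls and E. D. Sontag, Smooth Lyapunov characterization of measurement to error stability, in *Unsolved Problems in Mathematical Systems and Control Theory* (V. D. Blondel and A. Megretski, eds.), Princeton University Press, 2004.

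[5] B. P. Ingalls, E. D. Sontag and Y. Wang, Measurement to error stability: a notion of partial detectability for nonlinear systems, arXiv:math/0202098.

[6] J. P. Jones and Yu. V. Matiyasevich, Register machine proof of the theorem on exponential Diophantine representation of enumerable sets, *J. Symbolic Logic* 49 (1984), 818–829.

[7] Yu. V. Matiyasevich, Existence of noneffectivizable estimates in the theory of exponential Diophantine equations, *J. Soviet Math.* 8 (1977), 299–311.

[8] I. D. Morris, Marginally unstable discrete-time linear switched systems with highly irregular trajectory growth, *Systems & Control Letters* 163 (2022).

[9] J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, Solvability of matrix-exponential equations, *Proc. 31st ACM/IEEE Symposium on Logic in Computer Science*, 2016.

[10] M. Petreczky, J.-P. Ortega, F. Rossmannek and B. Daróczy, Stability of input-output maps and their minimal realizations in state-linear, state-affine, LPV, and linear switched systems, arXiv:2607.03849.

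[11] D. Richardson, Some undecidable problems involving elementary functions of a real variable, *J. Symbolic Logic* 33 (1968), 514–520.

[12] H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, 1967.

[13] I. O. Shevchenko, J. Liu and X. Liu, Uniform stability of continuous-time switched linear systems is undecidable, arXiv:2612.44214.

[14] H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks, *Theoretical Computer Science* 131 (1994), 331–360.

[15] E. D. Sontag and Y. Wang, Output-to-state stability and detectability of nonlinear systems, *Systems & Control Letters* 29 (1997), 279–290.

[16] E. D. Sontag and Y. Wang, Notions of input to output stability, *Systems & Control Letters* 38 (1999), 235–248.

[17] J. Varney and I. D. Morris, On marginal growth rates of matrix products, arXiv:2209.00449.
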